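# Sharp Sparse-Design Penalties for Regression Estimators Smoothed by the Beta Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known uniform convergence rate of the beta kernel local linear estimator carries a factor $r^{-2}$, where $r$ is a lower bound for the design density. We determine the true worst-case dependence on $r$. Suppose that there are $p\ge2$ regressors, that the errors are sub-Gaussian, and that the design density and the regression function have bounded second derivatives. On a fixed inner hyperrectangle, with a common, polynomially decaying smoothing parameter $b$, the stochastic error is inflated by $r^{-1/2}$ and the worst-case bias has exact order $b(1+b/r)^{1/5}$. For local polynomials of degree $k\ge1$, a regression function of smoothness $k+1$ and a design density of smoothness $\gamma$, the exponent $1/5$ becomes $k/(2k+1+\gamma)$. When $r\asymp n^{-s}$ with $0\le s<1$, the best such local linear estimator is minimax for $s<2/(6+p)$ and is slower than the Nadaraya-Watson estimator for $s>7/(9+p)$. It is uniformly consistent over the model if and only if $s<12/(12+p)$.

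**JEL Classification Codes:** C13; C14.

**MSC Codes:** 62G08; 62G20.

**Keywords:** Beta kernel; local polynomial regression; minimax rates; sparse design; uniform convergence.

## 1 Introduction

Local linear smoothing is often preferred to the Nadaraya-Watson estimator because its leading bias does not involve the density of the regressors (Fan, 1992; Ruppert and Wand, 1994). For regressors on a compact set, Chen (2002) combines it with the beta kernel of Chen (1999) and recommends the combination for sparse designs.

The available uniform theory points the other way. Suppose that the design density $f$ is at least $r$ on the set over which the supremum is taken. Hirukawa, Murtazashvili and Prokhorov (2021; HMP below) obtain rates that are inflated by $r^{-1}$ for the Nadaraya-Watson estimator and by $r^{-2}$ for the local linear estimator. These factors go back to Hansen (2008, Theorems 8–11), and they are only upper bounds. This paper asks what a sparse design really costs.

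For $\mathbf x,\mathbf u\in[0,1]^p$ and $\mathbf b=(b_1,\dots,b_p)$, the product beta kernel is

$$\mathbb K_{\mathbf x,\mathbf b}(\mathbf u)=\prod_{j=1}^p\frac{u_j^{x_j/b_j}(1-u_j)^{(1-x_j)/b_j}}{B\{x_j/b_j+1,(1-x_j)/b_j+1\}}.$$

We estimate $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$ by $\hat m_k(\mathbf x)=\hat q(\mathbf x)$, where $\hat q$ minimizes

$$\sum_{i=1}^n\{Y_i-q(\mathbf X_i)\}^2\,\mathbb K_{\mathbf x,\mathbf b}(\mathbf X_i)$$

over polynomials $q$ of total degree at most $k$. Thus $\hat m_0$ is the Nadaraya-Watson estimator and $\hat m_1$ is the local linear estimator. The error is measured uniformly on $\mathbb S_{\mathbf X}=\prod_j[\eta_j,1-\eta_j]$. Put

$$a_n=a_n(\mathbf b)=\left\{\frac{\ln n}{nr\prod_{j=1}^p\sqrt{b_j(\eta_j+b_j)}}\right\}^{1/2}.$$

The following table shows the answer for sub-Gaussian errors, $f$ and $m$ with bounded second derivatives, and common values $b_j=b$ and $\eta_j=\eta$. The last column requires $a_n\to0$, and its sharpness is proved when $b/\eta$ decays polynomially.

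| Estimator | Bound of HMP | Exact worst-case order |
|---|---|---|
| Nadaraya-Watson | $r^{-1}(b+\sqrt r\,a_n)$ | $\sqrt{b\ln(1+b/r)}+a_n$ |
| Local linear, $p=1$ | $r^{-2}(b/\eta+\sqrt r\,a_n)$ | $b\ln(e+b/r)+a_n$ |
| Local linear, $p\ge2$ | $r^{-2}(b/\eta+\sqrt r\,a_n)$ | $b(1+b/r)^{1/5}+a_n$ |

We make four contributions. First, we identify the penalty for every degree $k\ge1$ and every Hölder smoothness $\gamma\ge0$ of the design density. With several regressors it is a power with exponent

$$\theta=\frac{k}{2k+1+\gamma}.$$

The upper bound holds simultaneously in the smoothing parameters, and it allows $\mathbb S_{\mathbf X}$ to be the whole cube.

Second, the exponent yields exact thresholds. Take $p=2$, $r\asymp n^{-s}$ and the setting of the table with $\eta$ fixed. The bound of HMP gives consistency of $\hat m_1$ for $s<1/6$. In fact $\hat m_1$ is minimax for $s<1/4$, falls behind $\hat m_0$ at $s=7/11$, and is consistent over the model exactly for $s<6/7$.

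Third, the lower bound does not depend on letting the distribution change with $n$. One fixed distribution attains the exponent $\theta$ on expanding sets, up to logarithms, simultaneously for a whole range of common smoothing parameters. On this distribution a data-driven choice within that range does not help.

Fourth, HMP and Hansen (2008) impose smoothness on $f$ and $mf$, rather than on $f$ and $m$. Under that assumption, with bounded $m$, sub-Gaussian errors and $b\le r$, we show that both estimators have worst-case order $b/r+a_n$. So the second power of $r^{-1}$ and the factor $1/\eta$ are unnecessary there too.

Several earlier results are close to ours. Gaïffas (2005) finds pointwise minimax rates for one regressor whose density degenerates at a point. Schmidt-Hieber and Zamolodtchikov (2022) obtain local rates for univariate Lipschitz least squares, including smooth design densities with low regions. Dorn (2026) derives regression rates under a tail bound on a vanishing propensity score.

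It is also known that least squares can amplify an approximation error when the design is uneven. Wendland (2001) bounds the Lebesgue constant of moving least squares by the square root of the number of points used. Lipman (2009) shows that this order can be attained, and removes it with Voronoi weights. Amortila, Cao and Krishnamurthy (2024) study such amplification under covariate shift. For density estimation on singular domains, Bertin and Klutchnikoff (2026) bound it by the inverse square root of a Christoffel function.

Square-root bounds of this kind correspond to the exponent $1/2$ in our problem, whereas $\theta<1/2$. We have not found the exponent $\theta$, or the thresholds that follow from it, in the literature.

Section 2 states the upper and lower bounds. Section 3 derives optimal rates and treats the smoothness assumption of HMP. Section 4 concludes, and the Appendix contains the proofs.

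We use the following notation. For $\gamma>0$ and $N=\lceil\gamma\rceil$, the class $\mathcal H(\gamma)$ consists of the functions on $[0,1]^p$ whose derivatives of order less than $N$ are bounded by $L$, and whose derivatives of order $N-1$ are Hölder with exponent $\gamma-N+1$ and constant $L$. The class $\mathcal H(0)$ consists of the functions bounded by $L$, and then $N=1$. We write $b_{(1)}\ge b_{(2)}\ge\cdots$ for the ordered smoothing parameters, and

$$\|\hat m_k-m\|_{\mathbb S}=\sup_{\mathbf x\in\mathbb S_{\mathbf X}}|\hat m_k(\mathbf x)-m(\mathbf x)|.$$

Positive constants $c,C$ may change between appearances. They depend only on $p,k,\gamma,L$, and on any other quantity declared fixed.

## 2 Main Results

### 2.1 Upper Bounds

We work under three conditions.

**Assumption 1.** The pairs $(Y_i,\mathbf X_i)\in\mathbb R\times[0,1]^p$ are i.i.d., $Y_i=m(\mathbf X_i)+\varepsilon_i$, and $E\{\exp(t\varepsilon_i)\mid\mathbf X_i\}\le\exp(Lt^2)$ for all real $t$.

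**Assumption 2.** If $k\ge1$, then $f\in\mathcal H(\gamma)$ and $m\in\mathcal H(k+1)$. If $k=0$, then $\gamma=2$ and $f,m\in\mathcal H(2)$.

**Assumption 3.** $f\ge r$ on $\mathbb S_{\mathbf X}$, where $0<r\le1/4$ and $0\le\eta_j\le1/4$.

Both $r$ and the $\eta_j$ may depend on $n$, and no lower bound on $f$ is needed outside $\mathbb S_{\mathbf X}$. Assumption 1 is stronger than the moment condition of HMP. We adopt it to separate the effect of the design from that of heavy tails, and our bounds on the conditional bias do not use the tail condition.

Define

$$\beta(b)=\begin{cases}\sqrt{b\ln(1+b/r)}&\text{if }k=0,\\ \{b\ln(e+b^{\gamma/2}/r)\}^{(k+1)/2}&\text{if }k\ge1,\ p=1,\\ b^{(k+1)/2}(1+b^{\gamma/2}/r)^{\theta}&\text{if }k\ge1,\ p\ge2.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–3 there are constants $c_0$ and $C$ such that the following holds with probability at least $1-n^{-2}$. For every $\mathbf b\in(0,1/8]^p$ with $a_n(\mathbf b)\le c_0$, the estimator $\hat m_k$ is well defined on $\mathbb S_{\mathbf X}$, and*

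$$\|\hat m_k-m\|_{\mathbb S}\le C\{\beta(b_{(1)})+a_n(\mathbf b)\}.$$

For a fixed distribution, the Borel-Cantelli lemma turns this into an almost sure bound. Because the bound is simultaneous in $\mathbf b$, it covers data-driven smoothing parameters. For $k\ge1$, the bias suffers no penalty as long as $r\ge b_{(1)}^{\gamma/2}$.

The exponent has a heuristic explanation. Measure lengths in units of the kernel width $\sqrt b$. A density in $\mathcal H(\gamma)$ can have a ridge of width $\ell$ and height $b^{\gamma/2}\ell^\gamma$, which has mass $b^{\gamma/2}\ell^{1+\gamma}$. A polynomial of degree $k$ that varies by one unit across the ridge has size $\ell^{-k}$ away from it. The sparse background therefore charges this polynomial a squared error of order $r\ell^{-2k}$.

Least squares follows the ridge as long as its mass exceeds that charge. The thinnest such ridge amplifies the approximation error by $\ell^{-k}=(b^{\gamma/2}/r)^\theta$. The main work in Theorem 1 is to show that no design does worse.

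### 2.2 Lower Bounds

From now on $L$ is assumed to exceed a constant depending on $p,k,\gamma$. Put $\beta_-(\mathbf b)=\beta(b_{(1)})$ if $k=0$ or $p=1$. Otherwise put

$$\beta_-(\mathbf b)=b_{(1)}^{(k+1)/2}\big(1+b_{(2)}^{\gamma/2}/r\big)^\theta.$$

**Assumption 4.** The sequence $\mathbf b=\mathbf b(n)$ is nonrandom, $b_{(1)}\ln n\to0$ and $a_n\to0$. For some fixed $\iota>0$, $\max_j\eta_j/b_j\ge n^\iota$.

**Theorem 2.** *Under Assumption 4 there are $c>0$ and distributions $P_n$ that satisfy Assumptions 1–3, with standard normal errors, such that*

$$P_n\big[\|\hat m_k-m\|_{\mathbb S}\ge c\{\beta_-(\mathbf b)+a_n\}\big]\to1.$$

Thus Theorem 1 is sharp under Assumption 4 if $k=0$, if $p=1$, or if the two largest smoothing parameters are of the same order.

The distributions $P_n$ depend on $n$ and $\mathbf b$. In HMP the distribution is fixed, and $r$ tends to zero because $\mathbb S_{\mathbf X}$ expands. The next theorem gives the same exponent in that setting.

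**Theorem 3.** *Let $p\ge2$ and $k\ge1$. There is one distribution that satisfies Assumptions 1 and 2, has $f>0$ on $(0,1)^p$, and has the following property. Fix $s\in(0,1)$ and $\iota>0$, and put $\eta_j=1/(s\ln n)$. Then $r=\inf_{\mathbb S_{\mathbf X}}f=n^{-s}$, and almost surely, for all large $n$,*

$$\|\hat m_k-m\|_{\mathbb S}\ge(\ln n)^{-C}\,b^{(k+1)/2}\big(b^{\gamma/2}/r\big)^\theta-Ca_n$$

*for every common smoothing parameter $b\le n^{-\iota}$ with $a_n\le c_0$ and $b^{\gamma/2}\ge r(\ln n)^C$.*

For example, take $k=1$, $\gamma=2$ and $s>12/(12+p)$. The condition $a_n\le c_0$ forces $b\ge c(nr)^{-2/p}$, so $b^6/r$ exceeds a positive power of $n$. The local linear error then diverges almost surely, however $b\le n^{-\iota}$ is selected subject to $a_n\le c_0$. On the same data, Theorem 1 shows that a suitably tuned Nadaraya-Watson estimator converges at a polynomial rate.

## 3 Applications

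### 3.1 Optimal Rates for the Nadaraya-Watson and Local Linear Estimators

Let $f,m\in\mathcal H(2)$, fix $\eta_j\in(0,1/4]$, and let $r=n^{-s}/4$ with $s\in[0,1)$ fixed. Write $n_*=nr/\ln n$. Call a nonrandom sequence $\mathbf b$ *admissible* if $a_n\to0$ and $b_{(1)}\le n^{-\iota}$ for some $\iota>0$. Its components may differ.

We say that an estimator has *optimal rate* $\rho_n$ if two conditions hold:

- Some admissible sequence gives an error $O_p(\rho_n)$, uniformly over Assumptions 1–3.
- For every admissible sequence there are distributions satisfying those assumptions under which the error exceeds $c\rho_n$ with probability tending to one.

**Theorem 4.** *In this setting the following statements hold.*

*(a) If $p\ge2$ and $s<12/(12+p)$, the optimal rate of $\hat m_1$ is*

$$\max\Big\{n_*^{-2/(4+p)},\ \big(n_*^{12}r^p\big)^{-1/(24+5p)}\Big\}.$$

*(b) If $p\ge2$ and $s\ge12/(12+p)$, then for every admissible sequence there are distributions satisfying Assumptions 1–3 under which $\|\hat m_1-m\|_{\mathbb S}\to\infty$ in probability.*

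*(c) If $p=1$, the optimal rate of $\hat m_1$ is $n_*^{-2/5}\{\ln(e+n_*^{-2/5}/r)\}^{1/5}$.*

*(d) Up to a power of $\ln n$, the optimal rate of $\hat m_0$ is*

$$\min\big\{r^{-1/2}n^{-2/(4+p)},\ (nr)^{-1/(2+p)}\big\}.$$

The first term in (a) is the minimax rate, as Theorem 5 will show. It dominates when $r\ge(\ln n/n)^{2/(6+p)}$. Beyond that point the exponent of $1/n$ in (a) is

$$\frac{12-(12+p)s}{24+5p}.$$

This falls below the Nadaraya-Watson exponent $(1-s)/(2+p)$ exactly when $s>7/(9+p)$.

### 3.2 The Minimax Benchmark

The loss in Theorem 4 comes from the least squares weights, which let crowded regions dominate. To confirm this we use a variant of the density compensation of Lipman (2009).

Let $k\ge1$ and $\sigma_j=[b_j\{x_j(1-x_j)+b_j\}]^{1/2}$. Cut the cube into a grid of cells with sides $\sigma_j/(4pk^2)$, anchored at $\mathbf x$. Consider the box that has sides $\sigma_j$, has a corner at $\mathbf x$, and points toward the center of the cube. Let $n_0$ be the smallest number of observations in a cell of this box.

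Multiply the kernel weight of each observation by $\min(1,n_0/n_c)$, where $n_c$ is the number of observations in its cell. Denote the resulting local polynomial estimator by $\bar m_k$.

**Theorem 5.** *Let $k\ge1$, let Assumptions 1 and 3 hold, and let $m\in\mathcal H(k+1)$. With probability at least $1-n^{-2}$,*

$$\|\bar m_k-m\|_{\mathbb S}\le C\big(b_{(1)}^{(k+1)/2}+a_n\big)$$

*for every $\mathbf b\in(0,1/8]^p$ with $a_n\le c_0$. For $\eta_j$ and $r$ as in Section 3.1, the minimax rate under Assumptions 1–3 is $n_*^{-(k+1)/(2k+2+p)}$, and $\bar m_k$ attains it.*

This is the rate of Stone (1982) with $nr$ in place of $n$.

### 3.3 Smoothness of the Product $mf$

If only $f$ and $mf$ are smooth, then $m$ can be rough where $f$ is small. The penalty is then larger, but it is the same for both estimators. The restriction $b_{(1)}\le r$ below is implied, for large $n$, by Assumption 5 of HMP.

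**Theorem 6.** *Let $k\in\{0,1\}$, and replace Assumption 2 by $f,mf\in\mathcal H(2)$ and $|m|\le L$. For $b_{(1)}\le r$, Theorems 1 and 2 hold with $b_{(1)}/r$ in place of both $\beta(b_{(1)})$ and $\beta_-(\mathbf b)$.*

## 4 Conclusion

For sub-Gaussian errors and Hölder designs, a low design density inflates the stochastic error of beta kernel regression by $r^{-1/2}$. With several regressors it inflates the bias of a fit of degree $k\ge1$ by at most $(1+b^{\gamma/2}/r)^{k/(2k+1+\gamma)}$, and this exponent is sharp. The arguments that produce the exponent use only Lemma A1(a)–(c), so it is not special to the beta kernel.

The rates are worst-case rates, and regular designs can do better. Our two bounds need not match when the two largest smoothing parameters have different orders. The lower bounds do not cover smoothing parameters that vary with $\mathbf x$.

## A Appendix

### A.1 Useful Lemmata

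Write $b=b_{(1)}$ and $H=b^{\gamma/2}$. Fix $\mathbf x$, define $\sigma_j$ as in Section 3.2, and put $V=\prod_j\sigma_j$. Note that $b_j\le\sigma_j\le\min(\sqrt{b_j},1/4)$.

We use the local coordinates $z_j=\pm(u_j-x_j)/\sigma_j$, with the plus sign when $x_j\le1/2$ and the minus sign otherwise. Functions of $\mathbf u$ are regarded as functions of $z$, and $Z_i$ denotes $\mathbf X_i$ in these coordinates. Put

$$\kappa(z)=\prod_j\kappa_j(z_j)=\frac{\mathbb K_{\mathbf x,\mathbf b}(\mathbf u)}{\mathbb K_{\mathbf x,\mathbf b}(\mathbf x)},\qquad \langle z\rangle=1+\sum_j|z_j|,\qquad \delta=\frac{\ln n}{nV},$$

$$\nu(\phi)=\int\phi\,\kappa f\,dz,\qquad \nu_n(\phi)=\frac1{nV}\sum_{i=1}^n\phi(Z_i)\kappa(Z_i).$$

The function $\kappa$ is zero outside the image of the cube.

Let $\mathcal Q_k$ be the space of polynomials of degree at most $k$, and let $\|q\|$ be the Euclidean norm of the coefficients of $q$ in $z$. Let $\Pi$ be the projection onto $\mathcal Q_k$ in $L^2(\nu_n)$. Then

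$$\hat m_k(\mathbf x)=(\Pi m)(0)+(\Pi\varepsilon)(0).$$

We call $(\Pi m)(0)-m(\mathbf x)$ the bias.

**Lemma A1.** *Each $\kappa_j$ has the following properties.*

*(a) It is unimodal, with maximum $1$ at $0$.*

*(b) $\kappa_j\ge e^{-4}$ on $[0,1]$.*

*(c) $\kappa_j(z)\le2e^{-|z|/2}$ and $\kappa_j(z)\le\exp\{-2(u_j-x_j)^2/b_j\}$.*

*(d) If $x_j=1/2$, it is even, and $|(\ln\kappa_j)'(z)|\le2|z|$ for $u_j\in[1/4,3/4]$.*

For $\mathbf x\in\mathbb S_{\mathbf X}$, the box $U=\{z\in[0,1]^p\}$ lies in $\mathbb S_{\mathbf X}$. Hence

$$\delta\le Cra_n^2,\qquad \nu(q^2)\ge cr\|q\|^2\quad(q\in\mathcal Q_{k+1}).\tag{A1}$$

Let $D=2(k+1)(k+2)$, and let $\mathcal V$ be the span of the functions $m^aq$ with $a\in\{0,1,2\}$ and $q\in\mathcal Q_D$. This space does not depend on $\mathbf x$ or $\mathbf b$. Let $\mu$ be the distribution of $\mathbf X$, and let $\mu_n$ be its empirical version. Rectangles are always parallel to the axes.

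**Lemma A2.** *Under Assumption 1, with probability at least $1-n^{-2}$, the following hold for all $\mathbf x$, all $\mathbf b\in(0,1/8]^p$ and all rectangles $A$.*

*(a) $|\mu_n(A)-\mu(A)|\le C\{\sqrt{\mu(A)\ln n/n}+\ln n/n\}$.*

*(b) If $\phi$ is an element of $\mathcal V$ or the absolute value of one, and $|\phi|\le M\langle z\rangle^D$, then*

$$|\nu_n(\phi)-\nu(\phi)|\le C\big\{\sqrt{M\delta\,\nu(|\phi|)}+M\delta\big\}.$$

*(c) For $q\in\mathcal Q_k$,*

$$\Big|\sum_{\mathbf X_i\in A}\kappa(Z_i)q(Z_i)\varepsilon_i\Big|\le C\Big\{\ln n\sum_{\mathbf X_i\in A}\kappa(Z_i)q(Z_i)^2\Big\}^{1/2}.$$

In the rest of the Appendix we work on this event, with $\mathbf x\in\mathbb S_{\mathbf X}$ and $a_n\le c_0$ for a small $c_0$. Part (b) and (A1) give

$$\nu_n(|\phi|)\le2\nu(|\phi|)+CM\delta,\qquad \delta\le Cr,\tag{A2}$$

$$\tfrac12\nu(q^2)\le\nu_n(q^2)\le2\nu(q^2)\quad(q\in\mathcal Q_{k+1}).\tag{A3}$$

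In particular, $\Pi$ is well defined. For $q=\Pi\varepsilon$, part (c) gives $\nu_n(q^2)\le C\{\delta\nu_n(q^2)\}^{1/2}$. Therefore

$$\|\Pi\varepsilon\|\le C\sqrt{\delta/r}\le Ca_n.\tag{A4}$$

The next lemma is the source of the exponent $\theta$.

**Lemma A3.** *Let $f\in\mathcal H(\gamma)$ satisfy Assumption 3. Let $q\in\mathcal Q_k$ have $\|q\|=1$, and put $I=\nu(q^2)$. Then:*

*(a) $f(z)\le C(I+H)\langle z\rangle^N$.*

*(b) $\nu(\|\mathbf u-\mathbf x\|^{k+1}q^2)\le C\{b\ln(e+H/r)\}^{(k+1)/2}I$.*

*(c) If $k\ge1$, then $\nu(\langle z\rangle^{k+1}|q|)\le C(1+H/r)^\theta I$.*

The following is a form of the inequality of Glaeser (1963) that remains valid near the boundary.

**Lemma A4.** *Let $f\in\mathcal H(2)$ and $f(\mathbf x)\ge b$. If $G/C\in\mathcal H(2)$ and $|G|\le Cf$, then $\sigma_j|\partial G(\mathbf x)/\partial u_j|\le C\sqrt{bf(\mathbf x)}$. In particular,*

$$|f(\mathbf u)-f(\mathbf x)|\le C\sqrt{bf(\mathbf x)}\,\langle z\rangle^2.$$

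The last lemma describes the least favorable design. Fix a smooth function $0\le\omega\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi(t)=\omega(4t-2)$. For $\ell,\tau\in(0,1/4]$, define

$$y=\frac{z_2-1/2}{\ell},\qquad \Psi(z)=\psi(z_1)\,\psi\Big(\frac{y-z_1^{k+1}}{\tau}\Big)\,\zeta(z),$$

where $\zeta$ is either $1$ or $\prod_{j\ge3}\psi(z_j)$.

**Lemma A5.** *Let $p\ge2$ and $k\ge1$. For every $C_1$ there is $\tau>0$ with the following property. Suppose that, for some $h,A>0$:*

*(i) $f=f_0+h\Psi$, where $f_0\ge0$, $\int\langle z\rangle^D\kappa f_0\,dz\le C_1r$ and $h\ell^{2k+1}\ge\tau^{-3}r$;*

*(ii) $m(\mathbf x)=0$, $|m|\le C_1A\langle z\rangle^{D/2}$, and $m=Az_1^{k(k+1)}$ on the support of $\Psi$.*

*Then the bias at $\mathbf x$ is at least $\frac12A(2\ell)^{-k}$ in absolute value. This remains true if $z$ is defined with scales $\sigma_j'\in[\sigma_j/2,\sigma_j]$.*

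#### A.1.1 Proof of Lemma A1

Drop the index $j$, and assume by symmetry that $x\le1/2$. With $v=x+\sigma t$,

$$-\ln\kappa(z)=\int_0^z\frac{\sigma^2t}{b\,v(1-v)}\,dt.$$

This gives (a). For $t\in[0,1]$ we have $v\le3/4$, and so

$$bv(1-v)\ge b(x+\sigma t)/4\ge t\,b(x+b)/4\ge t\sigma^2/4.$$

This gives (b).

Next, $bv(1-v)\le bx(1-x)+b\sigma|t|\le\sigma^2(1+|t|)$. Hence $\kappa(z)\le(1+|z|)e^{-|z|}\le2e^{-|z|/2}$. The other bound in (c) follows from $v(1-v)\le1/4$. For (d), use $\sigma^2/b\le3/8$ and $v(1-v)\ge3/16$. ■

#### A.1.2 Proof of Lemma A2

The sets $A\cap\{\phi>t\}$, with $A$ a rectangle, $\phi\in\mathcal V$ and $t$ real, form a Vapnik-Chervonenkis class. Its index is bounded in terms of $p$ and $k$ (van der Vaart and Wellner, 1996, Section 2.6).

We apply the relative deviation inequalities for such a class (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability at least $1-n^{-2}/2$, they show that the inequality in (a) holds for every set in the class.

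By Lemma A1(a),

$$\kappa=\int_{(0,1)^p}\mathbf 1_{A_{\mathbf s}}\,d\mathbf s,\qquad A_{\mathbf s}=\{\kappa_j>s_j\text{ for all }j\},$$

and each $A_{\mathbf s}$ is a rectangle. By Lemma A1(c), on $A_{\mathbf s}$ we have

$$|\phi|\le M_{\mathbf s}:=M\Big\{1+2\sum_j\ln(2/s_j)\Big\}^D,$$

and $\int M_{\mathbf s}\,d\mathbf s\le CM$.

Let $\phi_+$ be the positive part of $\phi\in\mathcal V$. Integrate the deviation inequality for $A_{\mathbf s}\cap\{\phi>t\}$ over $t\in(0,M_{\mathbf s})$, and use the Cauchy-Schwarz inequality. This yields

$$|(\mu_n-\mu)(\phi_+\mathbf 1_{A_{\mathbf s}})|\le C\Big\{\sqrt{M_{\mathbf s}\,\mu(\phi_+\mathbf 1_{A_{\mathbf s}})\ln n/n}+M_{\mathbf s}\ln n/n\Big\}.$$

Now integrate over $\mathbf s$, use the Cauchy-Schwarz inequality again, and divide by $V$. This proves (b) for $\phi_+$. The negative part is treated in the same way.

For (c), condition on the regressors. Rectangles cut out at most $(n+1)^{2p}$ subsets of the sample. For each subset, project the corresponding errors onto the restriction of $\mathcal Q_k$. The projection has a bounded number of sub-Gaussian coordinates in an orthonormal basis. A union bound shows that, with probability at least $1-n^{-2}/2$,

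$$\Big|\sum_{\mathbf X_i\in A}q(Z_i)\varepsilon_i\Big|\le C\Big\{\ln n\sum_{\mathbf X_i\in A}q(Z_i)^2\Big\}^{1/2}$$

for all $A$ and $q$. Apply this to $A\cap A_{\mathbf s}$, integrate over $\mathbf s$, and use the Cauchy-Schwarz inequality. ■

#### A.1.3 Proof of Lemma A3

**For (a).** The case $\gamma=0$ is trivial. Otherwise let $\pi$ be the Taylor polynomial of $f$ of degree $N-1$ at $z=0$, so that $|f-\pi|\le CH\langle z\rangle^\gamma$. By compactness of the unit spheres and by Lemma A1(b),

$$c\|\pi\|\le\int_Uq^2|\pi|\,dz\le C(I+H).$$

The claim follows.

**For (b).** Put $\varrho=\ln(e+H/r)$. The region $\|\mathbf u-\mathbf x\|^2\le b\varrho$ contributes at most $(b\varrho)^{(k+1)/2}I$.

Outside this region, $\kappa\le e^{-\varrho}\kappa^{1/2}$ by Lemma A1(c). By (a), the remaining contribution is at most $Cb^{(k+1)/2}e^{-\varrho}(I+H)$. Finally, $e^{-\varrho}H\le r\le CI$.

**For (c).** We first bound the density at any point by the values of $q^2\kappa f$ at finitely many nearby points.

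*Step 1.* Let $\Gamma$ be the equally spaced grid in $[0,1/(2N)]^p$ with $kN+1$ points per coordinate. If $g\in\mathcal Q_k$ is nonzero, then $\prod_{i=1}^Ng(iv)$ is a nonzero polynomial in $v$ of degree at most $kN$. It therefore does not vanish on all of $\Gamma$. By compactness,

$$\max_{v\in\Gamma}\min_{1\le i\le N}|g(iv)|\ge c\|g\|\qquad(g\in\mathcal Q_k).$$

Fix $z$ in the image of the cube and $\lambda\in(0,1]$. Let $S$ be the diagonal matrix with $S_{jj}=1$ if $z_j\le1/2$ and $S_{jj}=-1$ otherwise. The polynomial $g(v)=q(z+\lambda Sv)$ satisfies $1=\|q\|\le C(\langle z\rangle/\lambda)^k\|g\|$. Hence there is $v\in\Gamma$ such that the points $z^i=z+i\lambda Sv$ satisfy

$$|q(z^i)|\ge c(\lambda/\langle z\rangle)^k,\qquad i=1,\dots,N.$$

Each coordinate of $z^i$ either lies between $0$ and $z_j$ or belongs to $[0,1]$. Thus $z^i$ is in the image of the cube, and $\kappa(z)\le C\kappa(z^i)$ by Lemma A1(a) and (b).

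The $N$th finite difference of $f$ along $z,z^1,\dots,z^N$ is at most $CH\lambda^\gamma$ in absolute value. Therefore

$$f(z)\le2^N\sum_{i=1}^Nf(z^i)+CH\lambda^\gamma.$$

Combining these facts, we obtain a finite set $W$, depending only on $p,k,N$, such that

$$(\kappa f)(z)\le C\Big(\frac{\langle z\rangle}{\lambda}\Big)^{2k}\sum_{w\in W}(q^2\kappa f)(z+\lambda w)+CH\lambda^\gamma\kappa(z).\tag{A5}$$

*Step 2.* Put

$$\ell=(1+H/r)^{-1/(2k+1+\gamma)},\qquad E=\{|q|\le\ell^k\langle z\rangle^{k+1}\}.$$

Splitting the integral over $E$ and its complement gives

$$\nu(\langle z\rangle^{k+1}|q|)\le\ell^{-k}I+\ell^kJ,\qquad J=\nu(\langle z\rangle^{2k+2}\mathbf 1_E).$$

Since $\ell^{-k}=(1+H/r)^\theta$, it remains to show that $J\le C\ell^{-2k}I$.

For $t=1,2,4,\dots$, let $E_t=E\cap\{t\le\langle z\rangle<2t\}$. The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_Q|q|\le(4p|Q|/|F|)^k\sup_F|q|$$

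for a convex body $Q$ and a subset $F\subset Q$ of positive measure. Taking $Q=[-2t,2t]^p$, we find that $|E_t|\le Ct^{p+2}\ell$.

If $\ell t^4\le1$, integrate (A5) over $E_t$ with $\lambda=\ell t^4$. The contribution of $E_t$ to $J$ is at most

$$Ct^{2-4k}\ell^{-2k}I+CH\ell^{1+\gamma}t^Ce^{-t/2}.$$

This is summable over $t$ because $k\ge1$.

The other shells lie in $\{\langle z\rangle>\ell^{-1/4}\}$. By (a) and the exponential tail of $\kappa$, together they contribute at most $C(I+H)\ell^{1+\gamma}$. Consequently,

$$J\le C\ell^{-2k}\big(I+H\ell^{2k+1+\gamma}\big).$$

The proof is complete because $H\ell^{2k+1+\gamma}\le r\le CI$. ■

#### A.1.4 Proof of Lemma A4

Let $d=\min(x_j,1-x_j)$, so that $\sigma_j\le\sqrt{bd}+b$. A nonnegative function $\phi$ with a Lipschitz gradient satisfies

$$|\partial_j\phi(\mathbf x)|\le\phi(\mathbf x)/t+Ct\qquad(0<t\le d).$$

If $d>0$, apply this to $f$ and to $Cf+G$, with $t=\min\{d,\sqrt{f(\mathbf x)}\}$. Since also $|\partial_jG|\le C$, we get

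$$|\partial_jG(\mathbf x)|\le C\sqrt{f(\mathbf x)}+C\min\{1,f(\mathbf x)/d\}.$$

Thus $\sqrt d\,|\partial_jG(\mathbf x)|\le C\sqrt{f(\mathbf x)}$, which is trivially true for $d=0$ as well.

The first claim now follows from $b\le\sqrt{bf(\mathbf x)}$. The second follows by taking $G=f$ and using Taylor's formula. ■

#### A.1.5 Proof of Lemma A5

Since $y^k\in\mathcal Q_k$, we can write

$$\Pi m=A(y^k+G),\qquad G=\Pi(m/A-y^k).$$

The function $\phi=(m/A-y^k)^2$ belongs to $\mathcal V$. It is at most $C\ell^{-2k}\langle z\rangle^D$ everywhere, and at most $C\tau^2$ on the support of $\Psi$. Also $\int\Psi\kappa\,dz\le C\ell\tau$. By (A2), (A3) and (i),

$$\nu(G^2)\le2\nu_n(\phi)\le C(h\ell\tau^3+r\ell^{-2k})\le Ch\ell\tau^3.$$

Write $G(z)=\tilde G(z_1,y,z_3,\dots,z_p)$, where $\tilde G$ has degree at most $k$. Substituting $y=z_1^{k+1}+\tau v$ and using Lemma A1(b) gives

$$\nu(G^2)\ge ch\ell\tau\int_{[1/4,3/4]^p}\tilde G(z_1,z_1^{k+1}+\tau v,z_3,\dots,z_p)^2\,dz_1\,dv\,dz_3\cdots dz_p.$$

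At $\tau=0$ the integral is a positive definite quadratic form in the coefficients of $\tilde G$. Indeed, the exponents $a+(k+1)a'$ with $a+a'\le k$ are distinct. By continuity, the integral is at least $c\|\tilde G\|^2$ for all small $\tau$.

It follows that $\|\tilde G\|\le C\tau$, with $C$ independent of $\tau$. At $z=0$ we have $|y|=1/(2\ell)\ge1$, so $|G(0)|\le C\tau(2\ell)^{-k}$. Choose $\tau$ so that $C\tau\le1/2$.

Changing the scales by a factor of at most two affects only the constants in this argument. ■

### A.2 Proof of Theorem 1

By (A4), it suffices to bound the bias by $C\{\beta(b)+a_n\}$.

**The case $k\ge1$, $p\ge2$.** Let $T$ be the Taylor polynomial of $m$ of degree $k$ at $\mathbf x$. Put $R=m-T$ and $q=\Pi R$. The bias equals $q(0)$, and $|R|\le Cb^{(k+1)/2}\langle z\rangle^{k+1}$.

Suppose that $q\ne0$. By (A1)–(A3) and Lemma A3(c),

$$\begin{aligned}\tfrac12\nu(q^2)\le\nu_n(q^2)=\nu_n(qR)&\le Cb^{(k+1)/2}\big\{\nu(\langle z\rangle^{k+1}|q|)+r\|q\|\big\}\\&\le Cb^{(k+1)/2}(1+H/r)^\theta\,\frac{\nu(q^2)}{\|q\|}.\end{aligned}$$

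Hence $\|q\|\le C\beta(b)$.

**The case $k\ge1$, $p=1$.** We use Jacobi's representation of a least squares fit, which follows from Cramer's rule and the Cauchy-Binet formula (see Ben-Tal and Teboulle, 1990). It states that $\Pi m=\sum_Jw_JP_J$. Here $J$ runs over the subsets of $k+1$ observations, and $P_J$ interpolates $m$ on $J$. The weights $w_J$ sum to one and are proportional to $\prod_{i\in J}\kappa(Z_i)$ times the squared Vandermonde determinant of $J$.

The Cauchy-Binet formula also gives

$$\sum_{J\ni i}w_J=\frac{\kappa(Z_i)}{nV}\sum_{a=0}^kq_a(Z_i)^2,$$

where $q_0,\dots,q_k$ is an orthonormal basis of $\mathcal Q_k$ in $L^2(\nu_n)$.

The interpolation error of $P_J$ at $x$ is at most

$$C\prod_{i\in J}|X_i-x|\le C\sum_{i\in J}|X_i-x|^{k+1}.$$

The absolute bias is therefore at most $C\sum_a\nu_n(|u-x|^{k+1}q_a^2)$. By (A1)–(A3) and Lemma A3(b), this is at most $C\beta(b)$.

**The case $k=0$.** Put $\phi=m-m(\mathbf x)$. The bias is $\nu_n(\phi)/\nu_n(1)$, and $|\phi|\le C\|\mathbf u-\mathbf x\|\le C\sqrt b\langle z\rangle$. If $b\ge r$, the claim follows from (A1)–(A3) and Lemma A3(b).

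Suppose that $b<r$. Lemma A3 gives $\nu(|\phi|)\le C\sqrt b\,\nu(1)$ and $f(\mathbf x)\le C\nu(1)$. By Lemma A2(b),

$$|\nu_n(\phi)-\nu(\phi)|\le C\sqrt b\,a_n\nu(1).$$

Under the beta kernel, $u_j-x_j$ has first and second moments $O(b_j)$. Hence $\int\phi\kappa\,dz=O(b)$. Using Lemma A4, we obtain

$$|\nu(\phi)|\le f(\mathbf x)\Big|\int\phi\kappa\,dz\Big|+\int|\phi|\,|f-f(\mathbf x)|\,\kappa\,dz\le Cb\sqrt{f(\mathbf x)}.$$

The absolute bias is thus at most $C(b/\sqrt r+a_n)$, and $b/\sqrt r\asymp\beta(b)$ when $b<r$. ■

### A.3 Proof of Theorem 2

Order the coordinates so that $b_1\ge b_2\ge\cdots$. Fix a smooth density $\chi$ supported in $[7/8,1]^p$. Each density below is a stated function plus the multiple of $\chi$ that makes its total mass one.

We evaluate the estimator only at points of $[0,1/2]^p$. Assumption 4 implies that $r\ge1/n$, that $b_j\ge n^{-2}$ for all $j$, and that $\min_jb_j\le n^{-\iota}$. By Lemma A1(c), the contribution of $\chi$ to each integral below is smaller than any power of $1/n$. We omit it from the notation.

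We construct one model whose error is at least $ca_n$, and one whose absolute bias is at least $c\beta_--Ca_n$. In view of (A4), the theorem follows by using the second when $\beta_-/a_n$ exceeds a large constant, and the first otherwise.

**The stochastic term.** Take $f=r$ and $m=0$. Then $\hat m_k(\mathbf x)=\sum_iw_i(\mathbf x)\varepsilon_i$, where

$$w_i(\mathbf x)=(nV)^{-1}\kappa(Z_i)q_{\mathbf x}(Z_i),$$

and $q_{\mathbf x}\in\mathcal Q_k$ satisfies $\nu_n(q_{\mathbf x}q)=q(0)$ for all $q\in\mathcal Q_k$. By (A1)–(A3), $\|q_{\mathbf x}\|\le C/r$, and

$$\sum_iw_i=1,\qquad \sum_iw_i^2\le\frac C{nVr},\qquad \sum_i|w_i|\langle Z_i\rangle\le C.$$

Thus, for a large constant $C_2$, the weights outside the box $A(\mathbf x)=\{\max_j|z_j|\le C_2\}$ have total absolute value at most $1/4$. By Lemma A2(a), this box contains at most $CnVr$ observations.

Choose $j$ with $\eta_j/b_j\ge n^\iota$. Let $x_j$ vary in $[\eta_j,2\eta_j]$, and set $x_l=\eta_l$ for $l\ne j$. We obtain at least $cn^{\iota/2}$ points with disjoint boxes, and $\ln n/(nVr)\asymp a_n^2$ at each of them.

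For two such points $\mathbf x$ and $\mathbf x'$, the sum of $w_i(\mathbf x)-w_i(\mathbf x')$ over $A(\mathbf x)$ is at least $1/2$. Therefore

$$\sum_i\{w_i(\mathbf x)-w_i(\mathbf x')\}^2\ge ca_n^2/\ln n.$$

Condition on the regressors. Sudakov's minoration (Ledoux and Talagrand, 1991, Theorem 3.18) shows that the maximum of $\hat m_k$ over these points has expectation at least $ca_n$. By Gaussian concentration, its standard deviation is $O(a_n/\sqrt{\ln n})$. This proves the first claim.

For the bias, take $\mathbf x=(1/2,\dots,1/2)$, so that $\sigma_j\asymp\sqrt{b_j}$. Let $C_3$ be a large constant. There are four cases.

**(i) A ridge:** $k\ge1$, $p\ge2$ and $b_2^{\gamma/2}/r\ge C_3$. Use Lemma A5 with $\zeta=1$ and

$$f=r+h\Psi,\qquad h=c_\tau(\sigma_2\ell)^\gamma,\qquad m=c\,\sigma_1^{k+1}z_1^{k(k+1)}\omega(z_1).$$

The function $\Psi$ is a fixed smooth, compactly supported function of $(z_1,y)$. The length scales of these two variables are at least $\sigma_2\ell$. Hence Assumption 2 holds for small $c_\tau$ and $c$.

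Choose $\ell$ so that $h\ell^{2k+1}=\tau^{-3}r$. Then $\ell\asymp(r/b_2^{\gamma/2})^{1/(2k+1+\gamma)}$, and $\ell\le1/4$ if $C_3$ is large. The absolute bias is at least $c\sigma_1^{k+1}\ell^{-k}\asymp\beta_-$.

**(ii) A distant cluster:** $k=0$ or $p=1$, and $H/r\ge C_3$. Put $\Lambda=\{\frac12\ln(H/r)\}^{1/2}$, and take

$$f=r+cH\Lambda^{-\gamma}\omega\{\Lambda(z_1-\Lambda)\},\qquad m=c(\sigma_1z_1)^{k+1}.$$

Assumption 2 holds, and $\sigma_1\Lambda\to0$. By Lemma A1(d), $\kappa_1$ varies by a bounded factor across the cluster, and $\kappa_1(\Lambda)\ge e^{-\Lambda^2}$. For large $C_3$, the $\nu$-mass $M$ of the cluster therefore satisfies

$$M\ge cre^{\Lambda^2}\Lambda^{-\gamma-1}\ge r\Lambda^{4k+4}.$$

We have $m-\Pi m=c\sigma_1^{k+1}Q$, where $Q$ minimizes $\nu_n(Q^2)$ among monic polynomials of degree $k+1$ in $z_1$. Comparing $Q$ with $(z_1-\Lambda)^{k+1}$ and using (A3) gives

$$\nu(Q^2)\le C(M\Lambda^{-2k-2}+r\Lambda^{2k+2})\le CM\Lambda^{-2k-2}.$$

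Restricting this integral to the cluster shows that

$$Q=(z_1-\Lambda)^{k+1}+\sum_{i\le k}\alpha_i(z_1-\Lambda)^i,\qquad|\alpha_i|\le C\Lambda^{i-k-1}.$$

Hence $|Q(0)|\ge\Lambda^{k+1}-C\Lambda^{k-1}$. The absolute bias is at least $c(\sigma_1\Lambda)^{k+1}\asymp\beta_-$.

**(iii) A slope:** $k=0$ and $b_1/r<C_3$. Take

$$f=r\{2+\tanh(\sigma_1z_1/\sqrt r)\},\qquad m=\sigma_1z_1.$$

Both functions belong to $\mathcal H(2)$. Since $\kappa_1$ is even,

$$\nu(m)=r\sigma_1\int z_1\tanh(\sigma_1z_1/\sqrt r)\,\kappa\,dz\ge cb_1\sqrt r,$$

while $\nu(1)\le Cr$. By Lemma A2(b), the bias is at least $cb_1/\sqrt r-Ca_n$.

**(iv) A bump:** $k\ge1$, and neither (i) nor (ii) applies. Then $\beta_-\asymp b_1^{(k+1)/2}$. Take $f=r$ and $m=A\omega(z_1/\tau')$, where $\tau'$ is a small constant and $A=c_{\tau'}b_1^{(k+1)/2}$. By (A1), (A3) and the first inequality in (A2),

$$cr\|\Pi m\|^2\le\nu_n(m^2)\le CA^2r(\tau'+a_n^2).$$

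Thus $|(\Pi m)(0)|\le A/2$ for small $\tau'$ and large $n$, whereas $m(\mathbf x)=A$. ■

### A.4 Proof of Theorem 3

We place one ridge for every dyadic smoothing parameter and every level of the density. For integers $l\ge l_0$ and $\sqrt l\le i\le l^2$, put

$$\mathbf x^{il}=\Big(\frac1l,\ \frac14+\frac{i}{4l^2},\ \frac12,\dots,\frac12\Big).$$

The balls of radius $l^{-2}/10$ around these points are disjoint.

At $\mathbf x^{il}$, use the local coordinates that belong to the common smoothing parameter $2^{-i}$. Their scales satisfy $\sigma_1'\asymp(2^{-i}/l)^{1/2}$ and $\sigma_j'\asymp2^{-i/2}$ for $j\ge2$. Define $h$ and $\ell$ by

$$h=c_\tau(\sigma_1'\ell)^\gamma,\qquad h\ell^{2k+1}=\tau^{-3}e^{-l}.$$

Whenever $\ell\le1/4$, put

$$f^{il}=h\Psi,\qquad m^{il}=Az_1^{k(k+1)}\prod_j\omega(z_j),\qquad A=c(\sigma_1')^{k+1},$$

with $\zeta=\prod_{j\ge3}\psi(z_j)$. Otherwise let both functions be zero.

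For large $l_0$, these functions are supported in their balls, and their Hölder norms are uniformly bounded. Since the supports are disjoint, the functions

$$f=e^{-1/u_1}+\sum_{i,l}f^{il}+c'\chi,\qquad m=\sum_{i,l}m^{il}$$

satisfy Assumption 2. Here $c'>0$ makes $f$ a density. Take standard normal errors. The infimum of $f$ on $\mathbb S_{\mathbf X}$ is $e^{-1/\eta_1}=n^{-s}$.

Given $n$ and $b$, let $l=\lfloor s\ln n\rfloor$, and choose $i$ with $2^{-i}\le b<2^{1-i}$. Since $n^{-2}\le b\le n^{-\iota}$, we have $\sqrt l\le i\le l^2$ for large $n$. Also $\mathbf x^{il}\in\mathbb S_{\mathbf X}$, $r\le e^{-l}\le er$ and $\sigma_j'\in[\sigma_j/2,\sigma_j]$. The condition $b^{\gamma/2}\ge r(\ln n)^C$ ensures that $\ell\le1/4$.

We check the conditions of Lemma A5 at $\mathbf x^{il}$. Inside the ball, $f-f^{il}\le Cr$ and $m=m^{il}$. Outside the ball,

$$\kappa\le\kappa^{1/2}\exp(-cl^{-4}/b)\le r\kappa^{1/2},\qquad \langle z\rangle\ge cl^{-2}b^{-1/2}\ge(l/b)^{1/4}.$$

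The second bound gives $|m|\le CA\langle z\rangle^{2k+2}$ there. Thus (i) and (ii) hold with a constant $C_1$ that does not depend on $\tau$.

The absolute bias at $\mathbf x^{il}$ is therefore at least

$$c(\sigma_1')^{k+1}\{(\sigma_1')^\gamma/r\}^\theta,\qquad\text{where }(\sigma_1')^2\asymp b/\ln n.$$

The theorem follows from (A4) and the Borel-Cantelli lemma. ■

### A.5 Proof of Theorem 4

Admissible sequences satisfy Assumption 4. Let $\bar b$ be the geometric mean of the $b_j$. Then $a_n\asymp n_*^{-1/2}\bar b^{-p/4}$.

We have $b_{(1)}\ge\bar b$, and $b_{(1)}b_{(2)}\ge\bar b^2$ when $p\ge2$. It follows that $\beta_-(\mathbf b)\ge\beta(\bar b)$. By Theorems 1 and 2, equal smoothing parameters are therefore optimal, and it remains to balance the increasing function $\beta(b)$ against $n_*^{-1/2}b^{-p/4}$.

In (a), $\beta(b)\asymp b+b^{6/5}r^{-1/5}$. The balance occurs at

$$b=\min\big\{n_*^{-2/(4+p)},\ (r^4n_*^{-10})^{1/(24+5p)}\big\}.$$

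This value gives the stated rate, and it is admissible when $s<12/(12+p)$.

In (b), $a_n\to0$ forces $\bar b\ge n_*^{-2/p}$ for large $n$. Then

$$\beta(\bar b)^5\ge n_*^{-12/p}/r\ge(\ln n)^{12/p}\to\infty.$$

In (c), the balance occurs at $b=n_*^{-2/5}\{\ln(e+n_*^{-2/5}/r)\}^{-4/5}$.

In (d), $\beta(b)$ equals $\min(b/\sqrt r,\sqrt b)$ up to a factor of order at most $\sqrt{\ln n}$. Ignoring logarithms, the two terms are balanced by $b=n^{-2/(4+p)}$ and $b=(nr)^{-2/(2+p)}$, respectively. ■

### A.6 Proof of Theorem 5

In local coordinates the cells are cubes of side $1/(4pk^2)$, and the box that defines $n_0$ is $U$. By Lemma A2(a), $n_0\ge cnrV$ when $c_0$ is small. The estimator is the least squares fit for

$$\bar\nu(\phi)=\sum_i\frac{\kappa(Z_i)\phi(Z_i)}{\max(n_0,n_{c(i)})},$$

where $c(i)$ is the cell of observation $i$. The $\bar\nu$-mass of any cell is at most the supremum of $\kappa$ on it. Each cell in $U$ has mass at least $e^{-4p}$.

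Markov's polynomial inequality states that $\sup_U|\partial_jq|\le2k^2\sup_U|q|$. Hence $|q|\ge\frac12\sup_U|q|$ on some cell in $U$, and $\bar\nu(q^2)\ge c\|q\|^2$.

Let $R$ be the Taylor remainder from Section A.2. Summing over the cells and using Lemma A1(c) gives

$$\bar\nu(|qR|)\le Cb^{(k+1)/2}\|q\|.$$

Applying Lemma A2(c) to each cell gives, in the same way,

$$|\bar\nu(q\varepsilon)|\le C\sqrt{\ln n/n_0}\,\|q\|.$$

The fit $q$ to $R+\varepsilon$ satisfies $\bar\nu(q^2)=\bar\nu(qR)+\bar\nu(q\varepsilon)$. Therefore $\|q\|\le C(b^{(k+1)/2}+a_n)$. The choice $b_j=n_*^{-2/(2k+2+p)}$ gives the stated rate.

For the minimax lower bound, take $f=r+(1-r)\chi$ and standard normal errors. Let $m$ be zero, or one of order $h^{-p}$ disjoint bumps in $[1/4,3/4]^p$ with width $h$ and height $ch^{k+1}$. The Kullback-Leibler divergences from the zero model are at most $Cnrh^{2k+2+p}$.

For $h=c\,n_*^{-1/(2k+2+p)}$ with small $c$, these divergences are a small fraction of $\ln(h^{-p})\asymp\ln n$. Fano's method (Tsybakov, 2009, Theorem 2.5) completes the proof. ■

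### A.7 Proof of Theorem 6

Put $G=mf-m(\mathbf x)f$. Then $G(\mathbf x)=0$, $|G|\le2Lf$ and $G/C\in\mathcal H(2)$.

For $k=0$, let $\phi=m-m(\mathbf x)$, so that $|\phi|\le2L$. The moments of the beta kernel give $\nu(\phi)=\int G\kappa\,dz=O(b)$. By Lemma A2(b), (A1) and (A3), the absolute bias is at most $C(b/r+a_n)$.

For $k=1$, put

$$T=\nabla G(\mathbf x)^\top(\mathbf u-\mathbf x)/f(\mathbf x),\qquad R=m-m(\mathbf x)-T.$$

Lemma A4 gives $|T|\le C\sqrt{b/f(\mathbf x)}\langle z\rangle$, and hence $|R|\le C\langle z\rangle$. It also gives

$$|fR|=\big|G-\nabla G(\mathbf x)^\top(\mathbf u-\mathbf x)-T\{f-f(\mathbf x)\}\big|\le Cb\langle z\rangle^3.$$

For $q=\Pi R$, (A1)–(A3) yield

$$cr\|q\|^2\le\nu_n(qR)\le C(b+\delta)\|q\|.$$

The absolute bias is therefore at most $C(b/r+a_n^2)$. Together with (A4), this proves the upper bound for both estimators.

For the lower bound, the model used for the stochastic term in Section A.3 satisfies the present assumptions. For the bias, use the bump in case (iv) with $A=c_{\tau'}b_1/r$. Then $|m|\le L$ and $mf=rm\in\mathcal H(2)$, and the absolute bias is at least $A/2$. ■
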